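# The slowest convergence rate of Dropout on shallow linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best exponential rate that holds near all balanced minimizers for the gradient flows induced by *Dropout* and *Dropconnect* on shallow linear Neural Networks (NNs). For rank-one data, this rate is known to be of order $1/f$, where $f$ is the width. We prove that for any fixed data of rank at least two it is instead of order $\gamma/f^2$, where $\gamma$ is the distance from the integers to the nontrivial subset sums of the rescaled singular values. For rank two we also find the exact asymptotic constant. Consequently, the rate (i) drops below $1/(f^3\log f)$ for infinitely many widths, for almost all data and dropout probabilities, (ii) is exponentially small in the rank for Gaussian data, and (iii) is NP-hard to approximate within any factor.

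## 1 Introduction

*Dropout* [13] and *Dropconnect* [24] train an NN while keeping each node, respectively each edge, only with probability $p$ at every iteration. On a shallow linear NN with whitened inputs, both are stochastic gradient methods for a regularized matrix factorization problem. Its minimizers are known: they shrink the singular values of the data matrix $Y$ and divide the result evenly over the $f$ hidden nodes [6, 19].

Less is known about how quickly these minimizers are reached. Senen-Cerda and Sanders [21] proved that the gradient flow converges exponentially near a generic minimizer. At a balanced minimizer $W$, their rate is the minimum of two terms. One is explicit and of order $1/f$. The other, $\zeta_W$, is shown to be positive but is computed only when a single singular value survives the shrinkage, in which case it plays no role. Other convergence results for dropout concern stationary points and tree-shaped NNs [22], ReLU classification [18], linear regression [8], and mean-field limits [7]. To our knowledge, none of them estimates $\zeta_W$. Recent work computes Łojasiewicz exponents for matrix factorization without dropout [14], and shows that the Hessian spectrum is the same at all minimizers of $\ell^2$-regularized scalar factorization [15].

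This paper asks how large a rate can be guaranteed in the theorem of [21]. The answer is decided by $\zeta_W$, and it depends on arithmetic properties of the data.

### 1.1 Summary of results

At a minimizer, every hidden node carries the same load. The $a$th singular direction of $Y$ requires the load of $n_a$ nodes, where $n_a$ is an explicit real number and $\sum_a n_a=f$. Let

$$\gamma=\min_{A}\ \operatorname{dist}\Big(\sum_{a\in A}n_a,\ \mathbb Z\Big),\tag{1}$$

where $A$ ranges over the nonempty proper subsets of the surviving singular directions. Let $\omega_{\min}$ be the slowest local rate among the balanced minimizers. For fixed $p$ and fixed $Y$ of rank at least two, Theorem 1 gives

$$\omega_{\min}\asymp\frac{\gamma}{f^2}\qquad\text{as }f\to\infty.\tag{2}$$

Proposition 1 identifies the constant in rank two. For example, for *Dropout* with $p=1/2$ and $Y=\mathrm{Diag}(2,1)$,

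$$f^2\omega_{\min}\to 6,\ 0,\ 12\qquad\text{along }f\equiv0,\ 1,\ 2\pmod 3,\text{ respectively.}$$

In contrast, well-chosen minimizers do attain the explicit rate of order $1/f$ (Proposition 2).

When $\gamma$ is small, the slowdown is already visible at polynomial accuracy. Up to times of order $f/\gamma$, the worst-case excess risk at time $T$ is at least of order $1/(fT^2)$ (Theorem 2). For Gaussian data, this period is exponentially long in the rank (Theorem 3).

Our proofs identify balanced minimizers with unit-norm frames that have a prescribed frame operator, and they borrow several ideas from frame theory. Singular points of frame varieties are frames that split into orthogonal parts [10, 23]. Needham and Shonkwiler [20] characterized, over $\mathbb C$, the spectra for which this occurs, which here corresponds to $\gamma=0$. The closest quantitative results are those of Bodmann and Casazza [1] and of Casazza, Fickus and Mixon [2]. They prove exponential convergence of related algorithms to *tight* frames, where all $n_a$ are equal, when the number of vectors and the dimension are coprime. Spectral gaps also control the scaling flows studied in [17]. We adapt a thresholding argument from [2], and our slow examples are spectral tetris frames [3, 4]. The new ingredient is a two-sided estimate of the smallest gap for general spectra that is sharp in both $\gamma$ and $f$.

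**Outline of the paper.** Section 2 fixes notation, and Section 3 states and discusses the results. Section 4 gives the steps of the proofs, with details in the appendices. Section 5 concludes.

## 2 Preliminaries

### 2.1 The risk function

Let $Y\in\mathbb R^{e\times h}$ have rank $r\ge1$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and set $\sigma_a=0$ for $a>r$. The weights are $W=(W_2,W_1)\in\mathbb R^{e\times f}\times\mathbb R^{f\times h}$. Write $u_i$ for the $i$th column of $W_2$ and $v_i$ for the $i$th column of $W_1^{\mathrm T}$. As in [21], we study

$$\mathcal I(W)=\|Y-W_2W_1\|_{\mathrm F}^2+\lambda\sum_{i=1}^f|u_i|^2|v_i|^2,\qquad \frac{\mathrm dW}{\mathrm dt}=-\nabla\mathcal I(W(t)).\tag{3}$$

Here $p\in(0,1)$, with $\lambda=(1-p)/p$ for *Dropout* and $\lambda=(1-p^2)/p^2$ for *Dropconnect*. Rates for the unscaled objectives follow upon multiplying by $p$ or $p^2$. After orthogonal changes of coordinates, we may assume that $Y$ is diagonal with entries $\sigma_a$.

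### 2.2 Minimizers and frames

Let $\alpha>0$ be the unique solution of $\lambda\sum_a(\sigma_a-\alpha)_+=f\alpha$, and let $\rho$ be the number of singular values above $\alpha$. Define

$$s=\sum_{a\le\rho}\sigma_a,\qquad F=f+\lambda\rho,\qquad c=\frac sF,\qquad n_a=\frac{F\sigma_a}{s}-\lambda\quad(a\le\rho).$$

Then $\alpha=\lambda c$, $cn_a=\sigma_a-\alpha$, and $\sum_an_a=f$. Write $n(A)=\sum_{a\in A}n_a$. The minimum in (1) is over $\emptyset\ne A\subsetneq\{1,\dots,\rho\}$.

Let $N=\mathrm{Diag}(n_1,\dots,n_\rho)$, and define the set of *frames*

$$\mathcal F=\{\Phi=(\varphi_1,\dots,\varphi_f)\in\mathbb R^{\rho\times f}:\ \Phi\Phi^{\mathrm T}=N,\ |\varphi_i|=1\text{ for all }i\}.$$

We view $\mathbb R^\rho$ as the span of the first $\rho$ coordinates in both $\mathbb R^e$ and $\mathbb R^h$. Let $M$ be the set of global minimizers of $\mathcal I$. Let $M_b\subseteq M$ consist of the *balanced* ones, for which $W_2^{\mathrm T}W_2=W_1W_1^{\mathrm T}$. The following restates the characterization in [19, 21]. Appendix A.1 proves it through an identity that we need later.

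**Lemma 1.** *Suppose that $\sigma_{\rho+1}<\alpha$ and $\mathcal F\neq\emptyset$. Then $W\in M$ if and only if $u_i=\sqrt c\,d_i\varphi_i$ and $v_i=\sqrt c\,\varphi_i/d_i$ for some $\Phi\in\mathcal F$ and $d_1,\dots,d_f>0$. Such a minimizer is balanced if and only if all $d_i=1$.*

### 2.3 The local convergence rate

**Definition 1.** For $W\in M$, let $\omega(W)$ be the supremum of all $\omega>0$ with the following property: there exist a constant $C$ and a neighborhood $U$ of $W$ such that $d(W(t),M)\le C\mathrm e^{-\omega t}$ for all $t\ge0$ and all $W(0)\in U$. Set $\omega(W)=0$ if there is no such $\omega$. Let $\omega_{\min}=\inf_{W\in M_b}\omega(W)$.

The explicit term in the rate of [21] is $\omega_0=2(\alpha-\sigma_{\rho+1})$. If $e=h=\rho$, the directions that produce this term do not exist, and we set $\omega_0=\infty$.

## 3 Results

### 3.1 Assumption

**Assumption 1.** $\rho\ge2$, $n_\rho\ge2$, and $\sigma_{\rho+1}<\alpha$.

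This holds with $\rho=r$ whenever $r\ge2$ and $f\ge(2+\lambda)(\sigma_1+\dots+\sigma_r)/\sigma_r$. It therefore covers every data matrix of rank at least two once the NN is wide enough. Singular values may be repeated. We measure their separation by

$$K=\max\Big\{\frac{\sigma_a+\sigma_b}{|\sigma_a-\sigma_b|}:\ a,b\le\rho,\ \sigma_a\ne\sigma_b\Big\},$$

with $K=1$ if $\sigma_1=\dots=\sigma_\rho$.

### 3.2 The slowest convergence rate of gradient flow

**Theorem 1.** *Under Assumption 1, $\omega_{\min}=\min\{\omega_0,\zeta_{\min}\}$, where*

$$\frac{\lambda s}{\rho K^2}\cdot\frac{\gamma}{F^2}\ \le\ \zeta_{\min}\ \le\ \frac{11\lambda s^2}{\sigma_\rho}\cdot\frac{\gamma}{F^2}.\tag{4}$$

*If $\gamma>0$, then moreover for every $\varepsilon>0$:*

*(a) all trajectories that start in some neighborhood of $M_b$ satisfy $d(W(t),M)\le\mathrm e^{-(\omega_{\min}-\varepsilon)t}d(W(0),M)$;*

*(b) every neighborhood of $M_b$ contains a nonempty open set of initializations for which $\inf_{t\ge0}\mathrm e^{(\omega_{\min}+\varepsilon)t}d(W(t),M)>0$.*

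The number $\zeta_{\min}$ is the minimum of $\zeta_W$ over $M_b$, with $\zeta_W$ as in (6) below. By (b), the rate cannot be improved by excluding a set of measure zero. For rank two we obtain a closed form.

**Proposition 1.** *Fix $\lambda$ and a matrix $Y$ of rank two with $\sigma_1>\sigma_2$. Let $\delta$ be the fractional part of $n_1$. As $f\to\infty$,*

$$\omega_{\min}=(1+o(1))\,\frac{4\lambda(\sigma_1+\sigma_2)^3}{\sigma_1\sigma_2\,f^2}\ \delta\,\min\Big\{1-\delta,\ \frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\Big\}.$$

Other balanced minimizers of the same problem are much faster.

**Proposition 2.** *Fix $\lambda$ and a matrix $Y$ with $2\le r<\max\{e,h\}$ and $\sigma_1>\dots>\sigma_r$. For all large $f$, some $W\in M_b$ has $\omega(W)=\omega_0=2\lambda s/F$.*

The next lower bound holds at finite times.

**Theorem 2.** *Under Assumption 1, there exists $W^\circ\in M_b$ with the following property. For every $T>0$ with $16(1+\lambda)s\gamma T\le F$, there is a balanced initialization within distance $T^{-1/2}$ of $W^\circ$ for which*

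$$\mathcal I(W(T))-\min\mathcal I\ \ge\ \frac{\lambda}{2^{10}(1+\lambda)^2\,F\,T^2}.$$

### 3.3 Dependence on the width and the rank

**Corollary 1.** *Fix $r\ge2$ and a positive sequence $(\varepsilon_f)$. For Lebesgue-almost every $(\sigma_1,\dots,\sigma_r,\lambda)$, we have $0<\limsup_{f}f^2\omega_{\min}<\infty$ and*

$$\liminf_{f\to\infty}\frac{f^2\omega_{\min}}{\varepsilon_f}=\begin{cases}0&\text{if }\sum_f\varepsilon_f=\infty,\\ \infty&\text{if }\sum_f\varepsilon_f<\infty.\end{cases}$$

In particular, $\omega_{\min}\le1/(f^3\log f)$ for infinitely many $f$, while $\omega_{\min}\ge1/(f^3\log^2f)$ for all large $f$.

**Theorem 3.** *For every $\lambda>0$ there exist $c_1,C_1,r_0>0$ such that the following holds for all $r\ge r_0$ and $f\ge9(2+\lambda)r$. Let $Y\in\mathbb R^{r\times2r}$ have independent $\mathrm{Normal}(0,1/r)$ entries. With probability at least $1-\mathrm e^{-c_1r}$, Assumption 1 holds, $0<\gamma\le\mathrm e^{-c_1r}$, and*

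$$\mathrm e^{-C_1r}\le f^2\omega_{\min}\le\mathrm e^{-c_1r}.$$

**Corollary 2.** *Deciding whether $\omega_{\min}=0$ is NP-hard, even if $\lambda=1$, $f=2r+2$, and $Y$ is a rational diagonal matrix with diagonal entries in $[3,5]$. Approximating $\omega_{\min}$ within any multiplicative factor is therefore NP-hard as well.*

### 3.4 Discussion

The mechanism behind (2) is a bottleneck. Suppose that $n(A)=k+\gamma$ for an integer $k$. There is then a minimizer in which $k$ nodes serve only the directions in $A$, while all other nodes together contribute just $\gamma$ to these directions. Any difference in load between the two groups must be equalized through this small overlap. Both groups have order $f$ nodes, so the rate is smaller than $\alpha\asymp1/f$ by a factor of order $\gamma/f$.

This limits the possible improvements of [21]. The rate of order $1/f$ for one-dimensional outputs does not extend, uniformly over $M_b$, to any fixed data matrix of higher rank. No uniform rate is inverse polynomial in the dimensions and the condition number of $Y$. Indeed, for $f\asymp r$ in Theorem 3, both $\omega_0$ and the condition number are of order one, yet $\omega_{\min}$ is exponentially small. Finally, the closed form for one-dimensional outputs has no efficiently computable analogue in general rank unless $\mathrm P=\mathrm{NP}$. On the positive side, when $\gamma>0$, Theorem 1(a) gives an explicit rate at every balanced minimizer, rather than only at generic ones.

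These results concern the gradient flow and the worst case over minimizers. The slow initializations have positive probability under any distribution with a positive density, but we do not claim that this probability is large.

## 4 Proofs

### 4.1 Overview

- *Step 1.* We express $\omega(W)$ exactly through a spectral gap of the associated frame.
- *Step 2.* We show that every cut of a frame has weight at least of order $\gamma$, and deduce a lower bound on the gap.
- *Step 3.* We construct a frame with a cut of weight exactly $\gamma$.
- *Step 4.* We combine these steps to prove Theorem 1.

Appendix B proves the remaining results.

### 4.2 Key steps

Assumption 1 is in force throughout this section.

***Step 1.*** Consider pairs $(B,\theta)$ of a symmetric matrix $B\in\mathbb R^{\rho\times\rho}$ and a vector $\theta\in\mathbb R^f$, with squared norm $\lambda\|B\|_{\mathrm F}^2+|\theta|^2$. For $\Phi\in\mathcal F$, define

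$$\mathcal E(B,\theta)=\sum_i|B\varphi_i-\theta_i\varphi_i|^2,\qquad \mathcal V(B,\theta)=\min_{x\in\mathbb R}\big\{\lambda\|B-x\,\mathrm{Id}\|_{\mathrm F}^2+|\theta-x\mathbf 1|^2\big\}.\tag{5}$$

Neither changes when a multiple of $(\mathrm{Id},\mathbf 1)$ is added. For the balanced minimizer $W$ associated with $\Phi$, let

$$g(\Phi)=\min_{\mathcal V(B,\theta)>0}\frac{\mathcal E(B,\theta)}{\mathcal V(B,\theta)},\qquad\zeta_W=4\alpha\,g(\Phi).\tag{6}$$

The *gap* $g(\Phi)$ is the second smallest eigenvalue of the quadratic form $\mathcal E$, so it is continuous in $\Phi$. Taking $B=0$ and $\theta\perp\mathbf 1$ shows that $g(\Phi)\le1$. When $g(\Phi)>0$, the computation in Appendix A.2 shows that $\zeta_W$ is the constant of the same name in [21]. That appendix proves:

**Proposition 3.** *Suppose that $g(\Phi)>0$. Let $\mu=\min\{\omega_0,\zeta_W\}$ and $\varepsilon>0$. All trajectories that start close enough to $W$ satisfy $d(W(t),M)\le\mathrm e^{-(\mu-\varepsilon)t}d(W(0),M)$. Every neighborhood of $W$ contains a nonempty open set of initializations with $\inf_{t\ge0}\mathrm e^{(\mu+\varepsilon)t}d(W(t),M)>0$. In particular, $\omega(W)=\mu$.*

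***Step 2.*** A *cut* is a pair $(P,\theta)$ with $P\notin\{0,\mathrm{Id}\}$ an orthogonal projection and $\theta\in\{0,1\}^f$. A cut can be rotated continuously, and $\mathrm{Tr}[PN]$ can then take a whole interval of values. To connect cuts with subset sums, we must therefore show that a light cut nearly commutes with $N$. Appendix A.3 does so and proves:

**Proposition 4.** *For every $\Phi\in\mathcal F$, every cut satisfies $\mathcal E(P,\theta)\ge\gamma/(3K^2)$. Furthermore, $g(\Phi)\ge\gamma/(4\rho K^2F)$.*

***Step 3.*** Choose a set $A$ that attains the minimum in (1). Since $n(A)+n(A^{\mathrm c})=f$, we may assume that $n(A)$ has fractional part $\gamma$. For this construction only, relabel the directions so that $A=\{1,\dots,\ell\}$. Let $k_j$ and $\delta_j$ be the integer and fractional parts of $n_1+\dots+n_j$. The spectral tetris frame $\Phi^\circ$ [3, 4] has the following columns:

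- $k_1$ copies of $\mathbf e_1$, and $k_j-k_{j-1}-2$ copies of $\mathbf e_j$ for $2\le j\le\rho$;
- for each $j<\rho$, the *$j$th pair* $\sqrt{\delta_j/2}\,\mathbf e_j\pm\sqrt{1-\delta_j/2}\,\mathbf e_{j+1}$.

The numbers of copies are nonnegative because $n_j\ge2$. There are $f$ unit columns, and the rows are orthogonal with squared norms $n_j$. Thus $\Phi^\circ\in\mathcal F$, and in particular Lemma 1 applies. Let $W^\circ$ be the associated balanced minimizer.

**Proposition 5.** $g(\Phi^\circ)\le 8s\gamma/(3\sigma_\rho F)$.

*Proof.* Let $I$ index the copies of $\mathbf e_1,\dots,\mathbf e_\ell$ and the pairs with $j<\ell$, so that $|I|=n(A)-\gamma$. Let $P$ project onto the coordinates in $A$. Only the $\ell$th pair contributes to $\mathcal E(P,\mathbf 1_I)$, and it contributes $\gamma$.

Put $x=\sum_{a\in A}\sigma_a/s$ and $m=\lambda|A|+|I|=Fx-\gamma$. Since $Fx\ge2$ and $\gamma\le1/2$,

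$$\mathcal V(P,\mathbf 1_I)=\frac{m(F-m)}F\ge\frac34Fx(1-x)\ge\frac{3F\sigma_\rho}{8s}.\qquad\square$$

***Step 4.*** Let $\zeta_{\min}=4\alpha\min_{\mathcal F}g$. The minimum is attained by compactness. Since $\alpha=\lambda s/F$, Propositions 4 and 5 give (4).

If $\gamma>0$, every frame has a positive gap. The remaining claims of Theorem 1 then follow from Proposition 3, applied at every frame for (a) and at a minimizing frame for (b).

If $\gamma=0$, Theorem 2 applies for all $T\ge1$. Its proof in Appendix B.1 does not use Theorem 1, and the trajectories constructed there stay in one bounded set. On that set, $\mathcal I-\min\mathcal I\le C\,d(\cdot,M)$. Hence $d(W(T),M)$ is at least of order $T^{-2}$ for initializations that tend to $W^\circ$ as $T\to\infty$. This forces $\omega(W^\circ)=0$, which completes the proof of Theorem 1. $\square$

## 5 Conclusion

We have determined the worst case of the implicit term in the convergence rate of [21], sharply in $f$ and $\gamma$, and with the exact asymptotic constant in rank two. On wide NNs with data of rank at least two, this term decides the rate. It is small when the hidden nodes can almost be divided into two groups that serve disjoint singular directions. How often a given random initialization approaches such a minimizer remains open.

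## Appendix A: Proofs of Sections 2 and 4

### A.1 Proof of Lemma 1 – The excess risk

Let $X$ be $cN$ padded with zeros to size $e\times h$. Put $Z=Y-X$ and $m_i=|u_i||v_i|$. Using $\langle Z,X\rangle=\alpha cf$ and $\alpha=\lambda c$, expanding the squares gives

$$\mathcal I(W)-\|Z\|_{\mathrm F}^2-\alpha cf=\|X-W_2W_1\|_{\mathrm F}^2+\lambda\sum_i(m_i-c)^2+2\sum_i\big(\alpha m_i-u_i^{\mathrm T}Zv_i\big).\tag{7}$$

The matrix $Z$ equals $\alpha\,\mathrm{Id}$ on $\mathbb R^\rho$ and has operator norm $\sigma_{\rho+1}<\alpha$ on the orthogonal complement. All three terms on the right are therefore nonnegative. The last two vanish exactly when, for every $i$, $m_i=c$ and $u_i,v_i$ are positive multiples of one unit vector $\varphi_i\in\mathbb R^\rho$. The first then vanishes exactly when $\Phi\Phi^{\mathrm T}=N$. Balancedness forces $|u_i|=|v_i|$, that is, $d_i=1$. The converse is immediate. $\square$

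### A.2 Proof of Proposition 3 – The exact local rate

*The Hessian.* Perturb $u_i=v_i=\sqrt c\,\varphi_i$ by

$$\Delta u_i=\frac{S_i^++S_i^-}{\sqrt2}+x_i,\qquad\Delta v_i=\frac{S_i^+-S_i^-}{\sqrt2}+y_i.$$

Here $S_i^\pm$ are the columns of $S^\pm\in\mathbb R^{\rho\times f}$, and $x_i,y_i$ are orthogonal to $\mathbb R^\rho$. These coordinates are orthonormal. To first order, $\Delta m_i=\sqrt{2c}\,\langle\varphi_i,S_i^+\rangle$. From $2m_i=|u_i|^2+|v_i|^2-(|u_i|-|v_i|)^2$, the second-order part of $2(\alpha m_i-u_i^{\mathrm T}Zv_i)$ is

$$2\alpha\big(|S_i^-|^2-\langle\varphi_i,S_i^-\rangle^2\big)+\alpha\big(|x_i|^2+|y_i|^2\big)-2x_i^{\mathrm T}Zy_i.$$

Symmetric and skew-symmetric matrices are orthogonal to each other. By (7), the Hessian $H$ at $W$ is therefore the direct sum of the three forms

$$\begin{aligned}
H_+&=c\|S^+\Phi^{\mathrm T}+\Phi(S^+)^{\mathrm T}\|_{\mathrm F}^2+4\alpha\sum_i\langle\varphi_i,S_i^+\rangle^2,\\
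H_-&=c\|S^-\Phi^{\mathrm T}-\Phi(S^-)^{\mathrm T}\|_{\mathrm F}^2+4\alpha\sum_i\big(|S_i^-|^2-\langle\varphi_i,S_i^-\rangle^2\big),\\
H_0&=2c\Big\|\sum_ix_i\varphi_i^{\mathrm T}\Big\|_{\mathrm F}^2+2c\Big\|\sum_iy_i\varphi_i^{\mathrm T}\Big\|_{\mathrm F}^2+\sum_i\big(2\alpha|x_i|^2+2\alpha|y_i|^2-4x_i^{\mathrm T}Zy_i\big).
\end{aligned}$$

The form $H_0$ is absent if $e=h=\rho$. Otherwise its smallest eigenvalue is $\omega_0$. The lower bound follows from $|x^{\mathrm T}Zy|\le\sigma_{\rho+1}|x||y|$. Equality holds for $(x_i,y_i)=k_i(x,y)$ with $0\ne k\in\ker\Phi$. Here $(x,y)$ is the $(\rho+1)$th pair of singular vectors, or any nonzero pair if $\sigma_{\rho+1}=0$.

The form $H_-$ is positive semidefinite and vanishes on the $f$-dimensional space where $S_i^-\parallel\varphi_i$ for all $i$. On the orthogonal complement, its eigenvalues are at least $4\alpha$.

Finally, $H_+=4\alpha\|JS^+\|^2$ in the norm of Step 1, where

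$$JS=\Big(\frac{S\Phi^{\mathrm T}+\Phi S^{\mathrm T}}{2\lambda},\ \big(-\langle\varphi_i,S_i\rangle\big)_i\Big),\qquad J^*(B,\theta)=B\Phi-\Phi\,\mathrm{Diag}(\theta).$$

We have $\|J^*(B,\theta)\|_{\mathrm F}^2=\mathcal E(B,\theta)$, and $J^*J$ and $JJ^*$ have the same nonzero eigenvalues. The smallest positive eigenvalue of $H_+$ is thus $4\alpha g(\Phi)\le4\alpha$. Consequently, the smallest positive eigenvalue of $H$ is $\mu$.

*Nondegeneracy.* Up to a scaling of its two components, $J$ is the differential of $\Phi\mapsto(\Phi\Phi^{\mathrm T},(|\varphi_i|^2)_i)$. This map takes values in a hyperplane, because $\mathrm{Tr}[\Phi\Phi^{\mathrm T}]=\sum_i|\varphi_i|^2$. Since $g(\Phi)>0$, the kernel of $J^*$ is one-dimensional, so the map is a submersion into that hyperplane at $\Phi$. Hence $\mathcal F$ is locally a manifold of dimension $\dim\ker J$.

The parametrization in Lemma 1 has a smooth left inverse. Near $W$, the set $M$ is therefore a manifold of dimension $\dim\ker J+f=\dim\ker H$. Its tangent space at $W$ lies in $\ker H$, and so equals $\ker H$.

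*Convergence.* This part is standard [11]. For $W'$ near $W$, let $W''$ be the closest point in $M$. Then $W'-W''$ is normal to $M$. Taylor's theorem and continuity of the Hessian give $\langle W'-W'',\nabla\mathcal I(W')\rangle\ge(\mu-\varepsilon)|W'-W''|^2$ in a small enough neighborhood, where we may assume $\varepsilon<\mu$. While a trajectory stays in this neighborhood, $d(W(t),M)$ thus decays at rate at least $\mu-\varepsilon$.

We also have $|\nabla\mathcal I|\le C\,d(\cdot,M)$ there. The length of the trajectory is hence at most $C\,d(W(0),M)/(\mu-\varepsilon)$. A trajectory that starts close enough to $W$ therefore never leaves a prescribed neighborhood.

*Slow trajectories.* Decrease $\varepsilon$ so that $H$ has no eigenvalue in $(\mu,\mu+3\varepsilon)$. Start close enough to $W$ that $\|\nabla^2\mathcal I(W(t))-H\|_{\mathrm{op}}\le\varepsilon/2$ for all $t$. The gradient $z=\nabla\mathcal I(W(t))$ solves $\dot z=-\nabla^2\mathcal I(W(t))z$.

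Let $\Pi$ project onto the eigenspaces of $H$ for $0$ and $\mu$, and put $a=|\Pi z|$ and $b=|z-\Pi z|$. Then

$$\tfrac12(a^2)'\ge-(\mu+\varepsilon)a^2\quad\text{if }b\le a,\qquad\tfrac12(b^2)'\le-(\mu+2\varepsilon)a^2\quad\text{if }b=a.$$

If $a(0)>b(0)$, it follows that $a(t)>b(t)$ and $a(t)\ge a(0)\mathrm e^{-(\mu+\varepsilon)t}$ for all $t$. This gives the claim, because $a\le C\,d(W(t),M)$. The condition $a(0)>b(0)$ is open. It holds at $W+\tau V$ for small $\tau\neq0$ when $V$ is an eigenvector for $\mu$. $\square$

### A.3 Proof of Proposition 4 – From subset sums to the gap

*Cuts.* Let $(P,\theta)$ be a cut. Put $R=P\Phi-\Phi\,\mathrm{Diag}(\theta)$ and $E=\|R\|_{\mathrm F}^2=\mathcal E(P,\theta)$. Since $E=\sum_i\big||P\varphi_i|^2-\theta_i\big|$, we have

$$\Big|\mathrm{Tr}[PN]-\sum_i\theta_i\Big|\le E.\tag{8}$$

After an orthogonal change of basis within each eigenspace of $N$, we may assume that $P_{ab}=0$ whenever $a\ne b$ and $n_a=n_b$. Let $G=R\Phi^{\mathrm T}N^{-1/2}$. The columns of $\Phi^{\mathrm T}N^{-1/2}$ are orthonormal, so $\|G\|_{\mathrm F}^2\le E$. Moreover,

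$$PN-NP=R\Phi^{\mathrm T}-\Phi R^{\mathrm T}=GN^{1/2}-N^{1/2}G^{\mathrm T}.$$

By Cauchy–Schwarz, $(n_a-n_b)^2P_{ab}^2\le(n_a+n_b)(G_{ab}^2+G_{ba}^2)$. Also, $n_a+n_b\le K|n_a-n_b|$ whenever $n_a\ne n_b$. Using $P^2=P$, we obtain

$$\sum_an_aP_{aa}(1-P_{aa})=\sum_{a<b}(n_a+n_b)P_{ab}^2\le K^2E.$$

With $\eta_a=\min\{P_{aa},1-P_{aa}\}$, this implies $\sum_an_a\eta_a\le2K^2E$.

Let $A=\{a:P_{aa}\ge1/2\}$, so that $|\mathrm{Tr}[PN]-n(A)|\le2K^2E$. If $A$ is nonempty and proper, then (8) gives $\gamma\le3K^2E$. Otherwise $\sum_a\eta_a$ equals $\mathrm{Tr}[P]$ or $\mathrm{Tr}[\mathrm{Id}-P]$, and is at least one. Since $n_a\ge2$, we then have $K^2E\ge1>\gamma$.

*General pairs.* We may assume that $\gamma>0$. The following thresholding is adapted from [2, Theorem 5]. Write $B=\sum_j\beta_j\xi_j\xi_j^{\mathrm T}$ with orthonormal $\xi_j$ and $\beta_1\le\dots\le\beta_\rho$. With $w_{ij}=\langle\varphi_i,\xi_j\rangle^2$, we have $\sum_jw_{ij}=1$ and

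$$\mathcal E:=\mathcal E(B,\theta)=\sum_{i,j}w_{ij}(\beta_j-\theta_i)^2.$$

Let $\beta_{j(i)}$ be an eigenvalue closest to $\theta_i$. Then $\sum_i(\theta_i-\beta_{j(i)})^2\le\mathcal E$ and $|\beta_j-\beta_{j(i)}|\le2|\beta_j-\theta_i|$. For $l<\rho$, consider the cut given by $P_l=\sum_{j\le l}\xi_j\xi_j^{\mathrm T}$ and $\theta^l_i=\mathbf 1\{j(i)\le l\}$. The square of a sum of nonnegative increments is at least the sum of their squares. Hence

$$4\mathcal E\ge\sum_{i,j}w_{ij}(\beta_j-\beta_{j(i)})^2\ge\sum_{l<\rho}(\beta_{l+1}-\beta_l)^2\,\mathcal E(P_l,\theta^l)\ge\frac{\gamma}{3K^2}\cdot\frac{(\beta_\rho-\beta_1)^2}{\rho-1}.$$

Take $x=(\beta_1+\beta_\rho)/2$ in (5). The triangle inequality gives $\sqrt{\mathcal V}\le\sqrt{\mathcal E}+\sqrt F(\beta_\rho-\beta_1)/2$. Therefore

$$\mathcal V\le\Big(1+\sqrt{3(\rho-1)K^2F/\gamma}\Big)^2\mathcal E\le\rho\Big(1+\frac{3K^2F}\gamma\Big)\mathcal E\le\frac{4\rho K^2F}{\gamma}\,\mathcal E.\qquad\square$$

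## Appendix B: Proofs of Section 3

### B.1 Proof of Theorem 2 – A slow trajectory

We use the notation of Step 3. Consider weights $u_i=v_i=w_i\in\mathbb R^\rho$ with the same pattern as $\Phi^\circ$. That is, each copy of $\mathbf e_j$ is replaced by a multiple of $\mathbf e_j$, and the $j$th pair has the form $a_j\mathbf e_j\pm b_j\mathbf e_{j+1}$. These weights form a linear subspace on which $\sum_iw_iw_i^{\mathrm T}$ is diagonal.

Let $w_{ai}$ be the $a$th entry of $w_i$, and put $R_a=cn_a-\sum_iw_{ai}^2$ and $D_i=|w_i|^2-c$. By (3) and (7), the flow and the excess risk $L$ satisfy

$$\dot w_{ai}=2w_{ai}(R_a-\lambda D_i),\qquad L=\sum_aR_a^2+\lambda\sum_iD_i^2.$$

In particular, the subspace is invariant, and the sublevel sets of $L$ in it are bounded.

Let $y=2a_\ell^2$. Then $\sum_{a\in A}R_a+\sum_{i\in I}D_i=c\gamma-y$, so Cauchy–Schwarz gives

$$(y-c\gamma)^2\le(\rho+f/\lambda)L=FL/\lambda.\tag{9}$$

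Set $\eta=1/(16(1+\lambda)T)$. The hypothesis on $T$ says that $\eta\ge c\gamma$. Initialize by changing only $a_\ell$ in $W^\circ$, increasing it so that $y(0)=c\gamma+\eta$. This moves the weights by at most $\sqrt{2\eta}\le T^{-1/2}$, and $L(0)=(1+\lambda/2)\eta^2$.

Since $L$ is nonincreasing, $|R_a-\lambda D_i|\le\sqrt{(1+\lambda)L}\le(1+\lambda)\eta$ at all times. Thus $\dot y\ge-4(1+\lambda)\eta y$, and $y(T)\ge\frac34y(0)$. It follows that

$$y(T)-c\gamma\ge\tfrac34\eta-\tfrac14c\gamma\ge\tfrac12\eta.$$

By (9), $L(T)\ge\lambda\eta^2/(4F)$, which is the claimed bound. $\square$

### B.2 Proof of Proposition 1 – Rank two

If $\delta=0$, both sides vanish by Theorem 1. Suppose therefore that $\delta>0$. Put $\pi_a=\sigma_a/s$ and $\nu=\pi_1-\pi_2$, so that $n_1-n_2=\nu F$.

Let $\psi$ be the $1$-periodic function that equals $\min\{x(1-x),\nu x\}$ on $[0,1]$. It is concave on $[0,1]$ and vanishes at both endpoints, so it is subadditive on $\mathbb R$. It also satisfies $\psi(z)\le\max\{\nu z,-z\}$.

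*Reduction to one direction.* For a unit vector $\xi$, let $q_i=\langle\xi,\varphi_i\rangle^2$ and $Q=\sum_iq_i(1-q_i)$. Then

$$\mathcal E(\xi\xi^{\mathrm T},\theta)=Q+|\theta-q|^2.$$

Replacing $\xi$ by $\xi^\perp$ changes neither $Q$ nor $\mathcal V(\xi\xi^{\mathrm T},q)$. We may thus assume that $\xi$ makes an angle $\phi\in[-\pi/4,\pi/4]$ with $\mathbf e_1$. Put $\tau=\nu F\sin^2\phi\le\nu F/2$. Computing the entries of $N$ in the basis $\xi,\xi^\perp$ gives

$$\sum_iq_i=n_1-\tau,\qquad\sqrt{\tau(\nu F-\tau)}\le\sum_i\sqrt{q_i(1-q_i)}\le\sqrt{fQ}.\tag{10}$$

Hence $\tau\le2Q/\nu$, and

$$\mathcal V(\xi\xi^{\mathrm T},q)=F\pi_1\pi_2+\frac{\tau(\nu F-\tau)}F-Q\ \in\ [F\pi_1\pi_2-Q,\ F\pi_1\pi_2].$$

Every nonscalar $B$ is of the form $\xi\xi^{\mathrm T}$ after a shift and a scaling, and scalar $B$ give $\mathcal V\le\mathcal E$. Moreover, $\sqrt{\mathcal V(\xi\xi^{\mathrm T},\theta)}\le\sqrt{\mathcal V(\xi\xi^{\mathrm T},q)}+|\theta-q|$. Cauchy–Schwarz in one direction, and the choice $\theta=q$ in the other, now yield

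$$\Big|\frac1{g(\Phi)}-\frac{F\pi_1\pi_2}{\min_\xi Q}\Big|\le1.$$

We will show that the minimum of $Q$ over $\Phi$ and $\xi$ is $(1+o(1))\psi(\delta)$. This gives $\zeta_{\min}=(1+o(1))\,4\lambda s\psi(\delta)/(F^2\pi_1\pi_2)$, which is below $\omega_0$ for large $f$ and equals the stated expression.

*Lower bound on $Q$.* We may assume that $Q\le1$. Let $\eta=f^{-1/2}$. Split the nodes into $I_1=\{i:q_i>1-\eta\}$, $I_0=\{i:q_i<\eta\}$, and the rest $I_*$. Put $x=\sum_{I_1}(1-q_i)$ and $y=\sum_{I_0}q_i$. Then $x$, $y$ and $\tau$ are all $O(Q)$. By (10), $|I_1|\le(\pi_1+o(1))f$ and $|I_0|\le(\pi_2+o(1))f$.

The nodes in $I_*$ contribute at most $Q/\sqrt{\eta(1-\eta)}=o(\sqrt{fQ})$ to the middle sum in (10). Applying Cauchy–Schwarz to $I_1$ and $I_0$ separately gives

$$\sqrt{\nu\tau}\le\sqrt{\pi_1x}+\sqrt{\pi_2y}+o(\sqrt Q).$$

For $z=\tau-x+y$, we therefore have $-z\le x$ and

$$\nu z\le\big(\sqrt{\pi_2x}+\sqrt{\pi_1y}\big)^2+o(Q)\le x+y+o(Q).$$

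Since $n_1=|I_1|+z+\sum_{I_*}q_i$, subadditivity gives

$$\psi(\delta)\le\psi(z)+\sum_{I_*}\psi(q_i)\le x+y+\sum_{I_*}q_i(1-q_i)+o(Q)\le(1+o(1))Q.$$

*Upper bound on $Q$.* Let $k=\lfloor n_1\rfloor$ and $l=f-k$. Any $f$ unit vectors in $\mathbb R^2$ with $\det(\Phi\Phi^{\mathrm T})=n_1n_2$ can be rotated into $\mathcal F$. Both of the following families have this determinant, and we take $\xi=\mathbf e_1$ before rotating.

- Take $k$ copies of $\mathbf e_1$, $l-1$ copies of $\mathbf e_2$, and the vector $(\sqrt b,\sqrt{1-b})$ with $b=\delta-\delta(1-\delta)/(k-l+1)$. Then $Q=b(1-b)=(1+o(1))\delta(1-\delta)$.
- Define the small angle $\chi>0$ by $\sin^2\chi=\delta(k-l+\delta)/(kl)$. Take $k$ unit vectors at angle $\chi l/f$ and $l$ at angle $\pi/2-\chi k/f$. Then $Q\le\chi^2kl/f=(1+o(1))\nu\delta$.

The better of the two gives $Q\le(1+o(1))\psi(\delta)$. $\square$

### B.3 Proof of Proposition 2 – A fast minimizer

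By Proposition 3, it suffices to find a frame with $g\ge1/2$. Put $\pi_a=\sigma_a/s$ and $\tau=\max_{a<b}4\pi_a\pi_b/(\pi_a+\pi_b)$. The $\pi_a$ are distinct, so $\tau<1$ and $\beta=\tau/(1+\tau)<1/2$.

Choose integers $k_a=\beta n_a+O(1)$ such that $m=f-\sum_ak_a$ is divisible by $2^r$. Put $x_a=(n_a-k_a)/m=\pi_a+o(1)$. Take $k_a$ copies of each $\mathbf e_a$, and $m/2^r$ copies of each vector $(\pm\sqrt{x_1},\dots,\pm\sqrt{x_r})$. These vectors form a frame in $\mathcal F$.

Given $(B,\theta)$, shift it so that $\sum_ax_aB_{aa}=0$, and let $q_i=\varphi_i^{\mathrm T}B\varphi_i$. Then

$$|q|^2=\sum_ak_aB_{aa}^2+4m\sum_{a<b}x_ax_bB_{ab}^2,\qquad\mathrm{Tr}[B^2N]=\sum_an_aB_{aa}^2+\sum_{a<b}(n_a+n_b)B_{ab}^2.$$

Since $(1-\beta)\tau=\beta$, comparing coefficients gives $|q|^2\le(\beta+o(1))\mathrm{Tr}[B^2N]$. Hence

$$\mathcal E=\mathrm{Tr}[B^2N]-2\langle\theta,q\rangle+|\theta|^2\ge(1-2\beta-o(1))\,n_r\|B\|_{\mathrm F}^2+\tfrac12|\theta|^2.$$

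Because $n_r\to\infty$, this is at least $\mathcal V/2$ for large $f$. $\square$

### B.4 Proofs of Corollaries 1 and 2 – Arithmetic consequences

*Corollary 1.* By Theorem 1, $f^2\omega_{\min}\asymp\gamma$ for large $f$. For each $A$, we have $n(A)=fx+y$ with $x=\sum_{a\in A}\sigma_a/s$ and $y=\lambda(rx-|A|)$. The map $(\sigma,\lambda)\mapsto(x,y)$ is a submersion outside the null set $\{rx=|A|\}$, so preimages of null sets are null.

We now use the classical doubly metric argument [5]. If $(x,y)$ is uniform on $(\mathbb R/\mathbb Z)^2$, then the variables $fx+y$, $f\ge1$, are uniform and pairwise independent. Apply the Borel–Cantelli lemmas to the events $\operatorname{dist}(fx+y,\mathbb Z)<b\varepsilon_f$, for each rational $b>0$. There are finitely many sets $A$, so this proves the claim about the limit inferior.

Almost everywhere, $x$ is irrational for every $A$. Weyl's equidistribution theorem and a union bound then give $\gamma\ge2^{-r-2}$ on a set of widths of lower density at least $1/2$. Together with $\gamma\le1/2$, this proves the claim about the limit superior. $\square$

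*Corollary 2.* The NP-complete problem PARTITION asks whether given positive integers $b_1,\dots,b_r$, with $r\ge2$ and sum $2S$, have a subset with sum $S$. Take $\lambda=1$, $f=2r+2$, and $Y=\mathrm{Diag}(3+b_a/S)$. Then $s=F=3r+2$ and $n_a=2+b_a/S$, so Assumption 1 holds. For a nonempty proper set $A$, the number $n(A)$ is an integer exactly when $\sum_{a\in A}b_a=S$. By Theorem 1, $\omega_{\min}=0$ exactly when the instance has a solution. $\square$

### B.5 Proof of Theorem 3 – Gaussian data

Below, $C$ denotes absolute constants. By [9], all singular values lie in $[\sqrt2-1-x,\sqrt2+1+x]$ with probability at least $1-2\mathrm e^{-rx^2/2}$. The event $\mathcal G$ that they lie in $[1/3,3]$ thus fails with exponentially small probability. On $\mathcal G$, Assumption 1 holds with $\rho=r$. For the rest of the proof, label the singular values in uniformly random order.

*A density bound.* The variables $x_a=r\sigma_a^2/2$ have the Wishart density [12], which is proportional to

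$$\Lambda(x)=\prod_ax_a^{(r-1)/2}\mathrm e^{-x_a}\prod_{a<b}|x_a-x_b|\qquad\text{on }(0,\infty)^r.$$

For $k>0$, the Laguerre form of Selberg's integral [12] states that

$$\int\Lambda^k=k^{-r-kr(r-1)}\prod_{j=1}^r\frac{\Gamma\big(1+k\frac{r+j-2}2\big)\,\Gamma\big(1+k\frac j2\big)}{\Gamma\big(1+\frac k2\big)}.$$

Take $k$th roots and let $k\to\infty$. This shows that $\sup\Lambda$ is obtained from the formula for $\int\Lambda$ by replacing each $\Gamma(1+z)$ with $(z/\mathrm e)^z$. Since $\Gamma(1+z)\ge\sqrt z\,(z/\mathrm e)^z$,

$$\frac{\sup\Lambda}{\int\Lambda}\le C^r\prod_{j=1}^r(rj)^{-1/2}\le(C/r)^r.$$

As $\mathrm dx_a=r\sigma_a\,\mathrm d\sigma_a$, the density of $(\sigma_1,\dots,\sigma_r)$ is at most $C^r$ on $[1/3,3]^r$.

Next change variables to $m=s/r$ and $y_a=\sigma_a/m$ for $a<r$. The Jacobian is $rm^{r-1}$. Restricted to $\mathcal G$, the law of $y$ is therefore supported in $[0,9]^{r-1}$ and has density at most $C^r$. We have $n_a=(F/r)y_a-\lambda$ with $F/r\ge1$. Passing to $n_a$ modulo one thus multiplies the density bound by at most $10^{r-1}$. For some absolute constant $C_0$ and every measurable $U\subseteq(\mathbb R/\mathbb Z)^{r-1}$, we obtain

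$$\mathbb P\big[\mathcal G,\ (n_1,\dots,n_{r-1})\bmod1\in U\big]\le C_0^r\operatorname{vol}(U).\tag{11}$$

*Lower bound.* Either $A$ or its complement omits the index $r$. By (11) and a union bound, $\mathbb P[\mathcal G,\ \gamma<\varepsilon]\le(2C_0)^r\varepsilon$. The density bound also gives $\mathbb P[\mathcal G,\ \min_{a\neq b}|\sigma_a-\sigma_b|<\varepsilon]\le C^r\varepsilon$. Outside an event of exponentially small probability, we therefore have $\gamma\ge\mathrm e^{-Cr}$ and $K\le\mathrm e^{Cr}$.

*Upper bound.* Consider the empirical distribution of the $2^{r-1}$ numbers $n(A)\bmod1$ with $A\subseteq\{1,\dots,r-1\}$. Its $k$th Fourier coefficient has modulus $\chi_k=\prod_{a<r}|\cos(\pi kn_a)|$. By (11) and Markov's inequality, for every integer $k\ge1$,

$$\mathbb P\big[\mathcal G,\ \chi_k>\mathrm e^{-r/q}\big]\le C_0^r\,\mathrm e^r\Big(\int_0^1|\cos\pi x|^q\,\mathrm dx\Big)^{r-1}\le\mathrm e^{-2r},$$

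provided that $q\ge1$ is a large enough absolute constant. Let $k_0=\lfloor\mathrm e^{r/q}\rfloor$. On $\mathcal G$, outside an event of probability at most $\mathrm e^{-r}$, we have $\chi_k\le\mathrm e^{-r/q}$ for all $k\le k_0$.

The Erdős–Turán inequality [16] states that the empirical mass of any interval differs from its length by at most $C(1/k_0+\sum_{k\le k_0}\chi_k/k)$. Here this is at most $\Delta=Cr\mathrm e^{-r/q}$. For large $r$, the interval $(0,2\Delta)$ thus contains some $n(A)\bmod1$. This set $A$ is nonempty and proper, so $\gamma\le2\Delta$.

*Conclusion.* On $\mathcal G$, we have $r/3\le s\le3r$, $f\le F\le2f$, and $\omega_0=2\lambda s/F$, and the smallest singular value is at least $1/3$. Substituting these facts and the bounds on $\gamma$ and $K$ into Theorem 1 completes the proof. $\square$
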